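\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\eps}{\varepsilon}

\title{Preventing large avalanches in the Abelian sandpile model\\ on graphs of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller of the Abelian sandpile model may remove one grain before each random addition. Starting from the empty configuration, which fraction of the sand must be removed to guarantee that no avalanche ever exceeds size $M$? We show that on three classes of graphs of large degree, an arbitrarily small fraction eliminates all large avalanches. On a box of side $L$ in $\ZZ^d$ with open boundary and interaction range $R$, where $(L^4\log L)^{1/(d+4)}\ll R\ll L$, the smallest $M$ attainable at vanishing cost is of order $L/R$. Without control, the size-biased mean avalanche size is at least of order $(L/R)^4$. If avalanches must also have diameter $o(L)$, the optimal fraction converges to the volume of the contact set of an obstacle problem. On the nearest-neighbor torus with sufficiently many parallel edges and one sink edge per vertex, any positive fraction gives a bound $M$ that is uniform as the model approaches criticality. On the complete graph with $n$ vertices, the optimal fraction is $n/M^2$ up to logarithmic factors for $\sqrt n\le M\ll n/\log^2n$.
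\end{abstract}

\tableofcontents

\section{Introduction}

In the Abelian sandpile model \cite{BTW,Dhar}, grains are dropped at random on a graph, and a vertex holding as many grains as its degree topples, passing one grain along each edge. A single grain can set off an avalanche that spans the system. The model is the standard example of self-organized criticality, and hence a natural place to ask whether catastrophic cascades can be prevented.

De Jongh, J\'arai, Boucherie and van Lieshout \cite{JJBL} introduced a Markov decision process (MDP) in which a controller may remove one grain before each addition. They solved it on the path, the complete graph and the star when the cost of an avalanche is linear in its size. They proposed, as a further problem, objectives aimed at catastrophic events: penalties for exceeding a prescribed size, and nonlinear costs. These are of a different nature. Conservation of mass determines the mean avalanche size from the rates at which grains are removed, but it does not say how the topplings are grouped into avalanches.

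We study the strictest such objective. Let $\rho(M)$ be the smallest long-run fraction of the sand that must be removed so that, starting from the empty configuration, almost surely \emph{no} avalanche has more than $M$ topplings. On a lattice, $\rho(M,r)$ is defined in the same way, with the further requirement that every avalanche has diameter at most $r$. We find that on several graphs of large degree the controller can let almost all of the sand flow to the sink and still rule out large avalanches forever.

Our main result concerns the \emph{spread-out lattice}. Two points of $\ZZ^d$ are adjacent if their $\ell^\infty$-distance is at most $R$, and all points outside $\{1,\dots,L\}^d$ are identified with the sink. We let $L\to\infty$ with
\begin{equation}\label{regime}
R=o(L),\qquad L^4\log L=o(R^{d+4}).
\end{equation}
For instance, $R$ may be of order $L^\alpha$ with $4/(d+4)<\alpha<1$. Let $\psi$ solve $-\nabla^2\psi=1$ on $(0,1)^d$ with zero boundary values. For $z>0$, let $v_z$ be the largest function on $(0,1)^d$ with $v_z\le\min(z,\psi)$ and $-\nabla^2v_z\le1$, and let $\mathcal A(z)$ be the volume of $\{v_z=z\}$.

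\begin{thm}\label{main_lattice}
Let $d\ge1$ and assume \eqref{regime}. Let $M\sim\lambda L/R$ with $\lambda>0$, and put $z=2^d\lambda^2/6$.
\begin{enumerate}
\item If $R\le r=o(L)$, then $\rho(M,r)\to\mathcal A(z)$. In particular, $\rho(M,r)\to0$ if and only if
\[
\lambda\ge\lambda_d:=\bigl(6\cdot2^{-d}\max\psi\bigr)^{1/2}.
\]
\item There is a constant $C_d$ such that $\mathcal A(C_dz)\le\liminf\rho(M)\le\limsup\rho(M)\le\mathcal A(z)$.
\end{enumerate}
If instead $M=o(L/R)$, then $\rho(M)\to1$.
\end{thm}

In one dimension, $\lambda_1=\sqrt{3/8}$ and the limit is $(1-\lambda/\lambda_1)^+$. Without control, the avalanche size $N$ satisfies $\EE N^2/\EE N\ge c(L/R)^4$ (Proposition \ref{uncontrolled}). A vanishing removal rate thus lowers the scale of the avalanches from at least $(L/R)^4$ to $L/R$, and confines each of them to one interaction range. Reaching a smaller order requires removing almost all of the sand.

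Long edges are not essential. The \emph{weakly dissipative torus} is $(\ZZ/L\ZZ)^d$ with $m$ parallel edges between nearest neighbors and one edge from each vertex to the sink. Such models approach the critical nearest-neighbor sandpile as $m\to\infty$ (compare \cite{JRS}). Without control, the mean size of a nonempty avalanche diverges as $L,m\to\infty$.

\begin{thm}\label{main_torus}
For every $d\ge1$ and $\eps>0$ there is an $M$ such that $\rho(M)\le\eps$ on the weakly dissipative torus, for all $L\ge3$ and all $m\ge M$.
\end{thm}

On the complete graph, a positive fraction of all topplings in the uncontrolled model belongs to avalanches that involve every vertex. Here we determine the price of a bound on the avalanche size up to logarithms.

\begin{thm}\label{main_complete}
Consider the complete graph on $n\ge2$ vertices and a sink. There are absolute constants $c,C>0$ such that
\[
\frac{c}{\log^2n}\,\frac n{M^2}\le\rho(M)\le C\frac n{M^2}\qquad\text{for }\sqrt n\le M\le\frac{cn}{\log^2n}.
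\]
The upper bound holds for all $M\le n/\log n$, and $\rho(M)\ge1-M^2/n$ for all $M$.
\end{thm}

We also treat the costs $N^p$ with $p>1$. Under \eqref{regime}, our policies minimize all these moments simultaneously, up to constant factors, among policies with removal rate bounded away from one (Corollary \ref{moments}). On the complete graph we find the optimal gain up to logarithmic factors for every intervention cost (Corollary \ref{gain}).

The policies have a common principle: they decide which of the arriving grains to keep. This lets the controller set the height that a vertex will have when its neighbors have toppled a given number of times. Small groups of vertices can then be made to reach their maximal height one after another, so that each toppling group prepares the next without setting it off.

\subsection{Related work}

The closest work is \cite{JJBL}, whose dynamics and actions we use. De Jongh, Boucherie and van Lieshout \cite{JBL} analyzed the effect of one intervention on the expected size of the next avalanche. Both papers concern the mean.

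Mitigating large avalanches by provoking small ones is an established idea in the physics literature. Cajueiro and Andrade \cite{CA} tested it numerically with triggered topplings. No\"el, Brummitt and D'Souza \cite{NBD} biased the addition site; they noted that this leaves the mean size unchanged in their model, and studied nonlinear costs. Qi and Pfenninger \cite{QP} allowed temporary overloads. We know of no earlier proof that large avalanches can be excluded permanently at a small intervention rate.

Deterministic, uniformly driven avalanche models are known to have periodic states with small avalanches \cite{SGJ}. Our policies can be viewed as maintaining such states under a random drive. The alternation of blocks in Section \ref{sec_torus} is an instance of scheduling by edge reversal \cite{BG}. Obstacle problems also describe the scaling limits of growing divisible sandpiles \cite{LP}. Here the obstacle has a different origin: it is the largest toppling rate that small avalanches can sustain.

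\subsection{Organization}

Section \ref{sec_model} defines the control problem. Section \ref{sec_general} gives lower bounds and a scheduling theorem on general graphs. Section \ref{sec_app} proves the three theorems above, and Section \ref{sec_disc} discusses their limitations.

\section{Model definition}\label{sec_model}

\subsection{The Abelian sandpile model}

Let $\mathcal G=(V\cup\{s\},E)$ be a finite connected graph without loops, with sink $s$, in which every vertex of $V$ has degree at least two. Put $n=|V|$, let $b_{xs}$ be the number of edges from $x$ to the sink, and let $\Delta$ be the graph Laplacian restricted to $V$. The Green's function $G=\Delta^{-1}$ is nonnegative, and we put $\phi=G\mathbf1$. The average of a function $f$ over $V$ is written $\overline f$. Note that
\begin{equation}\label{outflow}
\overline{\Delta f}=\frac1n\sum_{x\in V}b_{xs}f(x).
\end{equation}

A configuration $\eta:V\to\ZZ_{\ge0}$ is stable if $\eta(x)<\deg(x)$ for all $x$, and $x$ is \emph{critical} if $\eta(x)=\deg(x)-1$. Toppling an unstable vertex $x$ subtracts row $x$ of $\Delta$ from $\eta$. If a grain is added to a stable $\eta$ at $x$, the number $N_y(\eta,x)$ of topplings of $y$ during stabilization does not depend on their order \cite{Dhar}. The avalanche size is $N=\sum_yN_y$. On the lattice, the diameter of an avalanche is the $\ell^\infty$-diameter of the set of toppled vertices. In the stationary uncontrolled chain, $\EE N_y(\eta,x)=G(x,y)$ by Dhar's formula \cite{Dhar}.

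\subsection{The constrained Markov decision process}

The process starts from the empty configuration. In each step, the controller removes at most one grain from an occupied vertex. A grain is then added at a uniformly chosen vertex, and the configuration is stabilized. Policies may be randomized and may depend on the history. The \emph{removal rate} of a policy is
\[
\limsup_{T\to\infty}\frac1T\,\EE[\text{number of removals in the first $T$ steps}].
\]

\begin{definition}
For an integer $M\ge1$, a policy is \emph{$M$-safe} if almost surely every avalanche has size at most $M$. It is \emph{$(M,r)$-safe} if, in addition, every avalanche has diameter at most $r$. The infima of the removal rates of such policies are $\rho(M)$ and $\rho(M,r)$.
\end{definition}

\begin{lem}\label{stationary}
Both infima are attained by stationary deterministic policies.
\end{lem}
\begin{proof}
Call a state--action pair allowed if it has positive probability under some safe policy. After an allowed pair, every addition respects the constraint and leads to a state with an allowed action. The safe policies are therefore the policies of the finite MDP formed by the allowed pairs. With cost one per removal, this MDP has an average-optimal stationary deterministic policy \cite[Section 9.1]{Puterman}.
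\end{proof}

We often work in continuous time. Grains then arrive at the vertices according to independent rate-one Poisson processes $\Pi_x$, and a removal takes place immediately after the preceding addition and its avalanche. The controller can generate the arrival times privately, so this does not change the problem. Since the total mass is bounded, a policy has removal rate at most $1-\theta$ if the sink almost surely receives at least $\theta n$ grains per unit time in the long run.

To \emph{reject} a grain means to remove it right after it lands. Rejecting a grain at a noncritical vertex restores the previous configuration. In particular, the controller can build any configuration with $0\le\eta\le\deg-2$ in finite expected time, without any toppling. We call this the \emph{initialization}.

\section{Safe policies on general graphs}\label{sec_general}

\subsection{Lower bounds}

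A \emph{limit law} of a policy is a subsequential limit $\mu$ of the time-averaged laws of the configuration just before an addition. We write $\EE_\mu$ for expectation when $\eta$ has law $\mu$ and the addition site is uniform. The \emph{toppling rate} at $y$ is $u(y)=n\EE_\mu N_y$, so that $\overline u=\EE_\mu N$. For a safe policy, every addition to every configuration in the support of $\mu$ respects the constraint.

For $\kappa>0$, let $q_\kappa$ be the largest function on $V$ with $q_\kappa\le\kappa$ and $\Delta q_\kappa\le1$. It exists because these conditions are preserved by pointwise suprema, and $0\le q_\kappa\le\phi$. By maximality, $\Delta q_\kappa=1$ wherever $q_\kappa<\kappa$. At the other vertices $q_\kappa$ is maximal, so $\Delta q_\kappa\ge0$.

\begin{lem}\label{conservation}
Let $u$ be the toppling rate in a limit law of a policy with removal rate $\rho$. Then $\Delta u=1-\nu$, where $\nu\ge0$ and $\overline\nu\le\rho$. If $u\le\kappa$, then $\rho\ge1-\overline{\Delta q_\kappa}$.
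\end{lem}
\begin{proof}
After $T$ steps, the configuration equals the additions, minus the removals, minus $\Delta$ applied to the toppling counts. Take expectations, multiply by $n/T$ and pass to the limit. This gives the first claim. If $u\le\kappa$, then $u\le q_\kappa$, and \eqref{outflow} gives $1-\rho\le\overline{\Delta u}\le\overline{\Delta q_\kappa}$.
\end{proof}

Small avalanches must be frequent to carry the sand to the sink, which requires many critical vertices. But adjacent critical vertices topple together. The next bound expresses this conflict.

\begin{prop}\label{clique_bound}
Suppose that $V$ is partitioned into $k$ cliques. Every limit law satisfies
\[
\EE_\mu N^p\ge(n/k)^{(p-1)/2}(\EE_\mu N)^{(p+1)/2},\qquad p>1.
\]
For an $M$-safe policy, $\mu$-almost surely no clique has more than $M$ critical vertices, and $\EE_\mu N\le kM^2/n$.
\end{prop}
\begin{proof}
If a clique has $j$ critical vertices, an addition at any of them gives $N\ge j$. This proves the second statement and shows that $\EE_\mu[N^{-1};N>0]\le k/n$. The first statement follows from H\"older's inequality,
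\[
\EE_\mu N\le\EE_\mu[N^{-1};N>0]^{(p-1)/(p+1)}\,(\EE_\mu N^p)^{2/(p+1)}.\qedhere
\]
\end{proof}

\subsection{Scheduling policies}

When degrees are large, a prescribed toppling rate can be realized by small avalanches, provided that it respects conservation of mass and a capacity constraint on cliques.

\begin{thm}\label{scheduling}
There is an absolute constant $C_0$ with the following property. Suppose that there are no parallel edges within $V$, let $D$ be the maximal degree on $V$, and put $\ell=\log(3nD)$. Let $V$ be partitioned into cliques, colored with $\chi$ colors so that no edge joins two distinct cliques of the same color. Let $0<\eps\le1/10$, $U\ge1/D$ and $u:V\to[0,U]$ satisfy
\[
\eps\le\Delta u\le1-\eps,\qquad
\chi\sum_{x\in K}u(x)\le M^2\ \text{ for each clique $K$ of the partition},\qquad
C_0\chi DU^2\ell\le\eps^3.
\]
Then there is an $M$-safe policy with removal rate at most $1-\overline{\Delta u}+5\eps$, under which every avalanche stays within one clique.
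\end{thm}

\begin{proof}
Put $\tau=\lceil100\ell/\eps^2\rceil$, $h=\chi\tau$, $P=D^2h$ and $\delta=2\sqrt{D\ell}$. If $C_0$ is large, the hypotheses give $D\ge2/\eps$ and
\begin{equation}\label{slack}
2h\le2hDU+4\delta+2\le\frac{\eps}{8U}.
\end{equation}
Round $u$ down to a multiple of $1/P$. This changes $\Delta u$ by at most $D/P\le\eps/2$. From now on $Pu$ is integer-valued and $\eps/2\le\Delta u\le1-\eps/2$. Since $\Delta u(x)\le\deg(x)u(x)$, we have $u(x)>0$ and $\deg(x)\ge\eps/(2U)$.

\paragraph{Step 1: The schedule.}
For $\theta\in[0,1)^V$ and $j\in\ZZ$, let $F_j(x)=\lfloor jhu(x)+\theta_x\rfloor$. By \eqref{slack}, the increments $F_j(x)-F_{j-1}(x)$ lie in $\{0,1\}$. We say that $x$ is \emph{scheduled in round $j$} if the increment is one. The schedule has a period of $D^2$ rounds. We choose $\theta$ so that, for all $j$, $x$ and $K$,
\begin{equation}\label{discrepancy}
\Bigl|\sum_{y\in V,\,y\sim x}\bigl(F_j(y)-jhu(y)\bigr)\Bigr|\le\delta,\qquad
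\sum_{y\in K}\bigl(F_j(y)-F_{j-1}(y)\bigr)\le(1+\eps)\tau M^2.
\end{equation}
Such a choice exists. For independent uniform $\theta_x$, Hoeffding's inequality bounds the failure probability of the first condition by $2e^{-8\ell}$. The second sum has mean at most $\tau M^2$, so by Chernoff's bound the second condition fails with probability at most $e^{-\eps^2\tau/3}\le e^{-33\ell}$. There are at most $nD^2$ conditions of each kind.

Divide each round into $\chi$ \emph{slots}, one for each color. The vertices of a clique that are scheduled in a given round form a \emph{batch}, which belongs to the slot of the clique's color. Split each nonempty batch into an ordered list of \emph{groups}. The first group is a single vertex, the \emph{leader}. The other groups have size $M$, except that the last may be smaller. Different batches of a slot are not adjacent, so any two groups joined by an edge have a definite order.

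\paragraph{Step 2: Quotas.}
Let $j<j'$ be consecutive rounds in which $x$ is scheduled, in groups $B$ and $B'$. Put $e=(|B|-2)^+$. Let $Y$ count the occurrences of neighbors of $x$ in groups strictly between $B$ and $B'$. The \emph{quota} of $x$ for this interval is
\begin{equation}\label{quota}
k=\deg(x)-1-\mathbf1\{x\text{ is a leader in round }j'\}-e-Y.
\end{equation}
The number $e+Y$ is at least the number of occurrences of neighbors in rounds $j+1,\dots,j'-1$, and at most the number in rounds $j,\dots,j'$. By \eqref{discrepancy}, one round contains at most $hDU+2\delta$ neighbors of $x$. Also $|(j'-j)h-1/u(x)|\le h$. Applying \eqref{discrepancy} at $j$ and $j'$ gives
\[
\Bigl|e+Y-\frac1{u(x)}\sum_{y\in V,\,y\sim x}u(y)\Bigr|\le2hDU+4\delta.
\]
By \eqref{slack}, $k$ differs from $\Delta u(x)/u(x)$ by at most $\eps/(8u(x))$. Hence
\begin{equation}\label{quota_bound}
0<k\le(1-\eps/4)/u(x).
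\end{equation}
Moreover $|B|-1\le hDU+2\delta<\deg(x)$.

\paragraph{Step 3: The policy.}
After toppling, a vertex keeps the arriving grains until it has collected its quota. A slot \emph{opens} once the previous slot has closed and all its vertices have collected their quotas. In an open slot, the first group of each batch that has not yet toppled is \emph{current}. A current leader keeps two further grains. When a grain lands in any other current group, the controller lets the avalanche run. If that group has at least two vertices, it then removes one grain from the addition site. All other grains are rejected. The slot \emph{closes} once all its groups have toppled and it has been open for at least time $\tau$.

We claim that the groups topple in the scheduled order, and that between two of its topplings a vertex $x$ has height
\begin{equation}\label{invariant}
e+(\text{grains kept since its last toppling})+(\text{topplings of neighbors in later groups}).
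\end{equation}
We initialize with the heights that \eqref{invariant} prescribes at the start of round $1$, with all quotas collected. They lie in $[0,\deg-2]$, as the next observation shows.

Suppose that the claim has held so far. By \eqref{quota}, a leader has height at most $\deg-2$ before it becomes current, and exactly $\deg-2$ at that moment. Any other vertex that is not current has height at most $\deg-2$, because the preceding group of its next batch is adjacent to it and has not toppled. When it becomes current, its height is exactly $\deg-1$.

It follows that grains outside the current groups cause no toppling. A current leader topples at its second grain. Any other current group $B$ is a clique of critical vertices, so all of $B$ topples at its first grain. Its vertices are left with at most $|B|-1<\deg$ grains, and with exactly $(|B|-2)^+$ after the prescribed removal. The next group becomes critical but remains stable, and so does every other vertex. This proves the claim by induction. Every avalanche consists of exactly one group.

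\paragraph{Step 4: The duration of a slot.}
We use $(1-t)^{-1}\le e^{t(1+t)}$ for $0\le t\le1/2$. Once a slot opens, the time $T_K$ needed by the batch in $K$ is a sum of independent exponential variables. At most $(1+\eps)\tau M$ of them have rate $M$, and there are at most three others, of rate at least one. Thus $\EE e^{\eps T_K}\le2e^{\eps(1+\eps)^2\tau}$. By Jensen's inequality, the mean time for which the slot is open is
\[
\EE\max\bigl(\tau,\max_KT_K\bigr)\le(1+\eps)^2\tau+\frac{\log(2n+1)}\eps\le(1+3\eps)\tau.
\]

Next we bound the delay before a slot opens. Between the toppling of $x$ in round $j$ and its slot in round $j'$, there are $(j'-j)\chi-1$ complete slots. Together they last at least $1/u(x)-2h\ge t_x:=(1-\eps/8)/u(x)$. The time $\Gamma$ that $x$ needs to collect its quota is a sum of $k$ unit exponential variables. With $\gamma=\eps/16$, \eqref{quota_bound} gives
\[
\EE(\Gamma-t_x)^+\le\gamma^{-1}e^{\gamma(1+\gamma)k-\gamma t_x}\le\frac{16}\eps\,e^{-\eps^2/(256U)}\le\frac1n,
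\]
where we used $U\le DU^2\le\eps^3/(C_0\ell)$. The delay is at most the sum of these excess times over the vertices of the slot, so its mean is at most $1\le\eps\tau$.

The open times of successive slots are independent, and so are the successive variables $\Gamma$ at a fixed vertex. Their laws are periodic. By the strong law of large numbers, the long-run time per period is almost surely at most $(1+4\eps)P$. In one period, $x$ topples $Pu(x)$ times, so the sink receives $nP\,\overline{\Delta u}$ grains by \eqref{outflow}. The removal rate is therefore at most $1-\overline{\Delta u}+4\eps$. Undoing the rounding adds at most $\eps/2$.
\end{proof}

\section{Applications to specific graph classes}\label{sec_app}

\subsection{The spread-out lattice}

Here $n=L^d$ and every degree equals $D=(2R+1)^d-1$. Constants may depend on $d$. Put
\[
S=\frac{6L^2}{2^dR^{d+2}}.
\]
For a smooth function $g$, let $g_L(x)=g(x/L)$. Under \eqref{regime}, Taylor's formula gives, uniformly on compact sets,
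\begin{equation}\label{taylor}
S\sum_{\|y-x\|_\infty\le R}\bigl(g_L(x)-g_L(y)\bigr)=-\nabla^2g(x/L)+o(1).
\end{equation}

The function $z-v_z$ solves the classical obstacle problem with boundary value $z$. We use the following standard facts \cite[Chapter 1]{Friedman}: $v_z$ is nonnegative and continuous on $[0,1]^d$, it vanishes on the boundary, and $-\nabla^2v_z=\mathbf1\{v_z<z\}$ in the sense of distributions. Hence $\mathcal A(z)=0$ if and only if $v_z=\psi$, that is, if and only if $z\ge\max\psi$. If $x_0$ is at distance more than $\sqrt{2dz}$ from the boundary, then $v_z(x)\ge(z-|x-x_0|^2/(2d))^+$ by maximality, so $v_z(x_0)=z$. Therefore $\mathcal A(z)\to1$ as $z\to0$.

\begin{lem}\label{continuum}
Assume \eqref{regime}. Then $\phi/S\le\psi_L+o(1)$ uniformly. If $\kappa/S\to z>0$, then $1-\overline{\Delta q_\kappa}\to\mathcal A(z)$.
\end{lem}
\begin{proof}
Let $g$ be the analogue of $\psi$ on $(-\gamma,1+\gamma)^d$. It is smooth and positive near $[0,1]^d$, so \eqref{taylor} gives $S\Delta g_L\ge1-o(1)$ on $V$. Thus $\phi\le(1+o(1))Sg_L$. Letting $\gamma\to0$ proves the first claim.

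View $q_\kappa/S$ as a bounded step function on $(0,1)^d$, and let $v$ be a weak-$*$ limit point. Then $v\le\min(z,\psi)$, and $-\nabla^2v\le1$ by \eqref{taylor} and the symmetry of $\Delta$. So $v\le v_z$ almost everywhere. Conversely, let $g$ be a mollification of $(v_z-\gamma)^+$ with compact support in the cube, where $0<\gamma<\min(z,1)$. Then $g\le z-\gamma$ and $-\nabla^2g\le1$, so $q_\kappa\ge(1-\gamma)Sg_L$ for large $L$. It follows that $v=v_z$.

The function $1-\Delta q_\kappa$ vanishes outside $\{\phi\ge\kappa\}$. Take a smooth, compactly supported $g$ that equals one on $\{\psi\ge z/2\}$. For large $L$,
\[
1-\overline{\Delta q_\kappa}=\overline{g_L(1-\Delta q_\kappa)}=\overline{g_L}-\overline{q_\kappa\Delta g_L}\longrightarrow\int g+\int v_z\nabla^2g=\mathcal A(z).\qedhere
\]
\end{proof}

The next lemma is a pointwise version of Proposition \ref{clique_bound}, with the sharp constant.

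\begin{lem}\label{pointwise}
Let $r\ge R$. For every integer $j\ge1$, the toppling rate of an $(M,r)$-safe policy satisfies
\[
u\le\frac{M^2}{R^d}\Bigl(1+\frac{Cr}{R\sqrt j}\Bigr)^d+\frac j{R^d}.
\]
\end{lem}
\begin{proof}
Extend $u$ by zero to $\ZZ^d$, and let $Q$ average over the cube $[-R,R]^d$. By Lemma \ref{conservation}, $u-Qu\le1/(D+1)$ everywhere. Hence $u\le Q^ju+j/R^d$.

The kernel of $Q^j$ is $\prod_ip_j(y_i-x_i)$, where $p_j$ is the law of a sum of $j$ independent uniform variables on $\{-R,\dots,R\}$. This law is symmetric and unimodal. By the Berry--Esseen theorem, the sum of the first $j-1$ variables lies in $[-R,R]$ with probability at most $C/\sqrt j$. So $p_j(0)\le C/(R\sqrt j)$.

An addition at a critical vertex $w$ causes at most $M$ topplings, all within distance $r$ of $w$. Therefore
\[
Q^ju(x)\le M\,\EE_\mu\sum_{w\text{ critical}}\ \max_{\|y-w\|_\infty\le r}Q^j(x,y).
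\]
Tile $\ZZ^d$ by cubes of side $R$. Each contains at most $M$ critical vertices, by Proposition \ref{clique_bound}. Replace $r$ by $r+R$ and $w$ by a uniformly chosen point of its cube. This gives
\[
Q^ju(x)\le\frac{M^2}{R^d}\sum_{w\in\ZZ^d}\ \max_{\|y-w\|_\infty\le r+R}Q^j(x,y)\le\frac{M^2}{R^d}\bigl(1+2(r+R)p_j(0)\bigr)^d,
\]
where the last step uses unimodality in each coordinate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main_lattice}]
Put $\kappa=M^2/R^d$, so that $\kappa/S\to z$.

For an $(M,r)$-safe policy with $r=o(L)$, take $j=\lceil rL/R^2\rceil$ in Lemma \ref{pointwise}. Then $u\le(1+o(1))\kappa$, and Lemmas \ref{conservation} and \ref{continuum} give $\liminf\rho(M,r)\ge\mathcal A(z)$. Since the toppled set is connected, an $M$-safe policy is $(M,MR)$-safe. Taking $j=M^2$ gives $u\le C_d\kappa$, and so $\liminf\rho(M)\ge\mathcal A(C_dz)$. By monotonicity in $M$, this also shows that $\rho(M)\to1$ when $M=o(L/R)$.

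For the upper bounds, fix $\gamma\in(0,1)$. Tile $\ZZ^d$ by cubes of side $a=\lfloor\gamma R\rfloor$, indexed by $\ZZ^d$, and color them by their index modulo $k=\lceil R/a\rceil+1$. Their intersections with $V$ are cliques, and distinct cubes of the same color are more than $R$ apart. The number $\chi=k^d$ of colors stays bounded, and $\chi a^d\le(1+2\gamma)^dR^d$. Let
\[
u=(1+3\gamma)^{-d}q_\kappa+\eps\phi.
\]
Since $\phi=O(\kappa)$, every small enough fixed $\eps$ gives $\eps\le\Delta u\le1-\eps$ and $u\le(1+2\gamma)^{-d}\kappa$. Thus $\chi\sum_{x\in K}u(x)\le M^2$. With $U=\kappa$ we have $DU\to\infty$, while $DU^2\ell=O(L^4\log L/R^{d+4})\to0$ by \eqref{regime}. Theorem \ref{scheduling} and Lemma \ref{continuum} give
\[
\limsup\rho(M,R)\le1-(1+3\gamma)^{-d}\bigl(1-\mathcal A(z)\bigr)+5\eps.
\]
Let $\eps\to0$ and then $\gamma\to0$, and note that $\rho(M)\le\rho(M,r)\le\rho(M,R)$.
\end{proof}

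\begin{cor}\label{moments}
Assume \eqref{regime}. There are policies with removal rate tending to zero whose limit laws satisfy $\EE_\mu N^p\le C_pS(L/R)^{p-1}$ for all $p>1$. Conversely, fix $p>1$ and $\rho_0<1$. There is a $c>0$ such that, for large $L$, every limit law of a policy with removal rate at most $\rho_0$ satisfies $\EE_\mu N^p\ge cS(L/R)^{p-1}$.
\end{cor}
\begin{proof}
For the first claim, take $M=\lceil\lambda_dL/R\rceil$ and use $\EE_\mu N\le\overline\phi\le CS$. For the second, fix a smooth, compactly supported $g$ with $0\le g\le1$ and $\int g>\rho_0$. By Lemma \ref{conservation},
\begin{equation}\label{mean_bound}
\overline{g_L}-\rho_0\le\overline{g_L\Delta u}=\overline{u\Delta g_L}\le\frac CS\,\EE_\mu N.
\end{equation}
So $\EE_\mu N\ge cS$. Now apply Proposition \ref{clique_bound} with $k=\lceil L/R\rceil^d$.
\end{proof}

\begin{remark}\label{range_needed}
Inequality \eqref{mean_bound} only needs $R=o(L)$. Hence a bound $M=O(L/R)$ at a removal rate bounded away from one forces $R\ge cL^{1/(d+1)}$. Some polynomial growth of the range is thus necessary in Theorem \ref{main_lattice}.
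\end{remark}

We finish with the comparison to the uncontrolled model.

\begin{prop}\label{uncontrolled}
Under \eqref{regime}, the stationary uncontrolled chain satisfies $\EE N^2/\EE N\ge c(L/R)^4$ for large $L$.
\end{prop}
\begin{proof}
An avalanche decomposes into waves, in each of which a vertex topples at most once. For a fixed addition site $x$, the waves of all $\det\Delta$ recurrent configurations are in bijection with the two-component spanning forests that separate $x$ from $s$. The toppled set is the component of $x$ \cite{IKP}; see also \cite[Section 2]{BHJ}. Since $N^2$ is at least the sum of the squared wave sizes,
\[
n\,\EE N^2\ge\frac1{\det\Delta}\sum_{x,y,y'\in V}\#\{\text{two-component forests whose sinkless component contains }x,y,y'\}.
\]
The number of two-component forests whose sinkless component contains a given tree with vertex set $T\subseteq V$ is $\det\Delta_{V\setminus T}$. By Fischer's inequality, this is at least $D^{-|T|}\det\Delta$.

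We count the forests in which $x,y,y'$ span a tree with three legs, of lengths $m_1,m_2,m_3$ between $1$ and $m=\lfloor c(L/R)^2\rfloor$. Start three independent random walks of length $m$ from a point of $[L/4,3L/4]^d$. For small $c$, they stay in $V$ with probability at least $3/4$, by Kolmogorov's inequality. Apart from their common start, some vertex is repeated with probability at most $(3m+1)^2/D=o(1)$. So each of at least $cn$ centers, and each triple of lengths, gives at least $\frac12D^{m_1+m_2+m_3}$ trees with labeled legs. Hence $\EE N^2\ge cm^3/D\ge cS(L/R)^4$, whereas $\EE N=\overline\phi\le CS$.
\end{proof}

\subsection{The weakly dissipative torus}\label{sec_torus}

Every degree now equals $2dm+1$. Because each vertex has an edge to the sink, no vertex topples twice in an avalanche. Without control, $\EE N=1$ and $\PP(N>0)\le G(x,x)$. Here $G(x,x)$ is the probability that a walk on the torus with jump rate $2dm$ is at its starting point after a unit exponential time, so it tends to zero as $L,m\to\infty$.

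In this subsection and the next, a vertex receives only about one grain per toppling, so waiting for all quotas would be too slow. Instead we let vertices run a deficit. We use the following bound for a rate-one Poisson process $\Pi$ and $0<\gamma\le1$:
\begin{equation}\label{queue}
\PP\Bigl(\sup_{w\ge0}\Bigl\{\frac w{1+\gamma}-\Pi(0,w]\Bigr\}\ge y\Bigr)\le e^{-\gamma y}.
\end{equation}
It holds because $1-e^{-\gamma}\ge\gamma/(1+\gamma)$, which makes $\exp\{\gamma(w/(1+\gamma)-\Pi(0,w])\}$ a supermartingale.

\begin{proof}[Proof of Theorem \ref{main_torus}]
Fix $\gamma\in(0,1]$. Let $Z^*$ be integer-valued with $\PP(Z^*\ge f)=e^{-\gamma f}$ for $f=0,1,\dots$, and let $Y$ be a sum of $Z^*+2$ independent unit exponential variables. Choose $\alpha>0$ with $\EE e^{\alpha Y}\le2$. By dominated convergence, there is a $k$ such that the minimum $Y_k$ of $k$ independent copies of $Y$ satisfies $\EE e^{Y_k/\gamma}\le2$. Put $a=\lceil(kJ)^{1/d}\rceil$ and $M=(2a)^d$, where the integer $J\ge2$ is so large that
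\begin{equation}\label{J_choice}
2M(4J+1)^d\le e^{\alpha\gamma J}.
\end{equation}
If $L<2a$, then $n\le M$ and no control is needed. Otherwise, cut each coordinate circle into an even number of intervals with lengths in $[a,2a]$. Color the resulting \emph{blocks} black and white as on a checkerboard. In each block, fix $J$ disjoint sets of $k$ vertices, called \emph{teams}.

\paragraph{The policy.}
Adjacent blocks will topple alternately, black ones first. Let $w(x)\le d$ be the number of neighbors of $x$ in other blocks that are due to topple before $x$ does. Define the \emph{deficit} $Q(x)$ by
\[
\eta(x)=2dm-1-Q(x)-m\,w(x),
\]
and initialize with $Q=0$. Each block repeats three stages. It waits until $w=0$ on the block. It then takes its \emph{turn}, in which it keeps all grains until an avalanche occurs, after which one grain is removed from the addition site. Finally it \emph{rests} for time $1+\gamma$. After every $J$th rest it also \emph{resets}, which means that it waits until all its deficits vanish. Outside a turn, a grain at $x$ is kept if $Q(x)\ge1$ and rejected otherwise.

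We check by induction that $Q\ge0$ outside turns and that each avalanche is one block. A vertex with $Q\ge0$ is noncritical, so avalanches start only in turns. During a turn, $Q\le J-1\le m-2$ on the block, so a vertex topples as soon as one neighbor has. Thus the whole block topples. Its deficits rise by one, because each vertex loses a grain to the sink. Deficits in adjacent blocks are unchanged, so these blocks remain stable. Stability gave $Q\ge-1$ before the last addition, so $Q\ge0$ after the avalanche and the removal. The policy is therefore $M$-safe.

\paragraph{Durations of the stages.}
The stages begin at stopping times, so we may use fresh independent Poisson processes for each stage of each block. Number the turns between two resets $1,\dots,J$, and let $A_i(x)$ be the number of arrivals at $x$ during the $i$th rest. After that rest, $Q(x)\le Z_i(x)$, where $Z_0=0$ and $Z_i=(Z_{i-1}+1-A_i)^+$. By \eqref{queue}, $Z_i(x)$ is stochastically dominated by $Z^*$.

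The $i$th turn lasts at most the time $W$ until some member $x$ of team $i$ has received $Z_{i-1}(x)+2$ grains. Since the teams are disjoint, the variables $W$ of all turns are independent, and $\EE e^{W/\gamma}\le2$. A reset lasts at most the time $W'$ until every $x$ in the block has received $Z_J(x)$ grains. The variables $W'$ of all resets are independent of each other, and $\EE e^{\alpha W'}\le2M$.

\paragraph{The long-run speed.}
A turn starts at time zero, at the end of a turn of an adjacent block, or at the end of the block's own rest or reset. Trace these dependencies back from turn number $iJ$ of a fixed block. We obtain a chain of stages whose total duration is the time at which that turn ends. It contains at most $2iJ$ turns, at most $iJ$ rests, and at most one reset for each multiple of $J$.

There are at most $(2d+2)^{2iJ}$ possible chains. By Markov's inequality and the Borel--Cantelli lemma, almost surely for all large $i$, the sum of the $W$ along every chain is at most $C_d\gamma iJ$. The blocks occupied by the chain at successive multiples of $J$ are at most $2J$ steps apart, so there are at most $(4J+1)^{di}$ sequences of them. By \eqref{J_choice} and the same argument, the sum of the $W'$ is eventually at most $2\gamma iJ$.

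Every vertex therefore topples at long-run rate at least $1/(1+(C_d+3)\gamma)$. Each toppling sends one grain to the sink, so the removal rate is at most $(C_d+3)\gamma$. It remains to choose $\gamma$ small.
\end{proof}

\subsection{The complete graph}

Every degree now equals $n$. Each toppling sends one grain to the sink, and no vertex topples twice in an avalanche. Without control, the bijection used in Proposition \ref{uncontrolled} and Cayley's formula give $\PP(N=n)=n^{n-2}/(n+1)^{n-1}\sim1/(en)$, while $\EE N=1$.

Let $\sigma(x)$ be the number of additions minus removals at $x$, let $F(x)$ be the number of topplings of $x$, and put $F=\sum_xF(x)$. If these are counted from a configuration $\eta_0$, then
\begin{equation}\label{heights}
\eta(x)=\eta_0(x)+\sigma(x)+F-(n+1)F(x).
\end{equation}

\begin{prop}\label{complete_upper}
If $M\le n/\log n$, then $\rho(M)\le Cn/M^2$.
\end{prop}
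\begin{proof}
Put $\gamma=C_1n/M^2$, where $C_1$ is a large absolute constant. We may assume that $\gamma\le1$. Then $M\ge\gamma M\ge C_1\log n$. Split $V$ into $k=\lceil n/M\rceil$ groups $B_1,\dots,B_k$ with sizes in $[M/3,M]$. Note that $\log n\le k\le2n/M$.

\paragraph{The policy.}
Initialize with $\eta_0(x)=n-2-(|B_1|+\dots+|B_{i-1}|)$ for $x\in B_i$. The groups take turns in cyclic order. A turn ends, and the next begins, when every member of the group has toppled once. A \emph{sweep} consists of $k$ turns. Let $e(x)$ be the number of turns of the group of $x$ that have begun. A grain at $x$ is kept if $\sigma(x)\le e(x)$ and rejected otherwise.

Suppose that the topplings have followed this order so far, and that the next toppling of $x$ is its $j$th. By \eqref{heights},
\begin{equation}\label{complete_invariant}
\eta(x)=n-1-(j-\sigma(x))+f.
\end{equation}
Here $f$ is the number of topplings since the $j$th turn of its group began, or minus the number still to occur before it begins. Until that turn begins, $\sigma(x)\le j$. So $x$ is noncritical before the turn and stable when it begins. Thus an avalanche involves only vertices of the current group that have not yet toppled in this turn, and the policy is $M$-safe. Also, $\sigma(x)\ge j+2-M$ at the $j$th toppling of $x$. Hence a turn is over once each member of the group has received $M+1$ further grains. From any moment, the expected time to finish the current sweep is thus at most $kM(M+1)\le4n^2$.

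\paragraph{Deadlines.}
Divide the evolution into epochs of $n^3$ sweeps, and condition on the past at the start of an epoch. Restart the clock, and subtract the number of completed sweeps from $\sigma$, $e$ and $j$. Then $\sigma\ge1-M$ at time zero. Put $d_j=2M+j(1+\gamma)$, and call $d_j$ the deadline of sweep $j$. Fix $j\ge1$, and define $t=d_{j-1}+1/2$ and
\[
Z(x)=\Bigl\lfloor\frac34+\sup_{0\le w\le t}\Bigl\{\frac w{1+\gamma}-\Pi_x(t-w,t]\Bigr\}\Bigr\rfloor.
\]
We claim that if all earlier sweeps of the epoch met their deadlines, then
\begin{equation}\label{deficit}
j-\sigma(x)\le Z(x)\qquad\text{from time $t$ onwards.}
\end{equation}
If no grain was rejected at $x$ during $(0,t]$, then $j-\sigma(x)\le j-1+M-\Pi_x(0,t]$, and we take $w=t$. Otherwise, let $i\in\{0,\dots,j\}$ be the least index such that the last rejection occurred by time $d_i$. At that rejection, $\sigma(x)=e(x)+1\ge i$. If $i=j$, we are done. If $i<j$, then $j-\sigma(x)\le j-i-\Pi_x(d_i,t]$. We take $w=t-d_i$, for which $w/(1+\gamma)\ge j-i-3/4$. This proves \eqref{deficit}.

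The variables $Z(x)$ are independent, and \eqref{queue} gives $\PP(Z(x)\ge f)\le e^{-\gamma f/4}$ for $f\ge1$. By Chernoff's bound, the following holds with probability at least $1-n^{-7}$. All $Z(x)$ are smaller than $M/24$, and for each integer $1\le f\le M/24$, each group has at least $\min(M/12,\gamma Mf/48)$ vertices with $Z(x)<f$. This event is determined at time $t$.

On this event, for each group $B$ and each $1\le f<|B|$, more than $f$ vertices of $B$ have $Z(x)<f$. By \eqref{complete_invariant} and \eqref{deficit}, the configuration is unstable when exactly $f$ vertices of $B$ have toppled. So, after time $t$, every avalanche of sweep $j$ completes a turn. Moreover, the current group has at least $\gamma M/48\ge C_1k/96$ vertices with $Z(x)=0$, and these are critical. Each of the at most $k$ remaining turns therefore ends at rate at least $C_1k/96$. They all end by time $t+1/2\le d_j$, except with probability $e^{-cC_1k}\le n^{-7}$.

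It follows that some deadline of the epoch is missed with probability at most $n^{-3}$. The conditional mean length of the epoch is then at most
\[
d_{n^3}+n^{-3}\cdot n^3\cdot4n^2\le(1+2\gamma)n^3.
\]
The conditional second moments are bounded, so the strong law for martingales applies. Each sweep sends $n$ grains to the sink, and the removal rate is at most $2\gamma$.
\end{proof}

The lower bound comes from a limit on how often any policy can make avalanches occur.

\begin{prop}\label{frequency}
Under any policy with removal rate $\rho$, every limit law satisfies
\[
\PP_\mu(N>0)\le C\Bigl(\sqrt{\frac\rho n}\,\log n+\frac{\log^2n}n\Bigr).
\]
\end{prop}
\begin{proof}
We may assume that $n$ is large. Put $\ell=\lceil\log n\rceil$ and use \eqref{heights} with $\eta_0=0$. Call $\sigma(x)$ modulo $n+1$ the \emph{phase} of $x$, and let $k_t(i)$ be the number of vertices of phase $i$ just before time $t$. The critical vertices are those of phase $i=n-1-F$. Since no height equals $n$, we have $k_t(i+1)=0$. We show that a crowded phase next to an empty one requires recent removals.

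Fix an interval $I=(a,a+1]$ with an integer $a\ge1$, and condition on the history up to time $a-1$. The \emph{free phase} of $x$ at time $t\ge a-1$ is its phase at time $a-1$ plus $\Pi_x(a-1,t]$. Let $\tilde k_t(i)$ count the free phases just before time $t$. For $t\in I$, the increments are independent Poisson variables with a mean in $[1,2]$. Their mass function $p$ satisfies $p(j)\le\ell\,p(j+1)$ for $j<\ell$, and $\sum_{j\ge\ell}p(j)\le n^{-10}$. Hence $\EE\tilde k_t(i)\le\ell\,\EE\tilde k_t(i+1)+1$. By Chernoff's bound, with probability at least $1-n^{-6}$,
\begin{equation}\label{smooth}
\tilde k_t(i)\le C\ell\bigl(\tilde k_t(i+1)+\ell\bigr)\qquad\text{for all }i.
\end{equation}
Arrivals occur at rate $n$, so \eqref{smooth} holds at every arrival time in $I$ with probability at least $1-n^{-5}$. We work on this event. We also assume that no vertex receives more than $\ell$ grains in $(a-1,a+1]$, which fails with probability at most $n^{-9}$.

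Let $H$ be the number of removals in $(a-1,a+1]$. Let $X_i$ count the vertices that undergo such a removal and whose phase or free phase visits $\{i,i+1\}$ during this interval. A vertex with $h\ge1$ removals is counted for at most $\ell+h+2$ values of $i$. So $\sum_iX_i\le(\ell+3)H$.

Consider an avalanche at time $t\in I$ with critical phase $i$ and $k=k_t(i)$ critical vertices. We have $\tilde k_t(i+1)\le X_i$ and $k\le\tilde k_t(i)+X_i$. Thus \eqref{smooth} gives $k\le C_2\ell(X_i+\ell)$ for a constant $C_2\ge1$. Call the avalanche \emph{crowded} if $k\ge2C_2\ell^2$. In that case $k\le2C_2\ell X_i$. Let $\Phi$ be the number of topplings in $I$. Since $F$ increases at every avalanche, at most $1+\Phi/n$ avalanches in $I$ share a critical phase. Therefore
\[
\sum_{\text{crowded}}k\le C\ell^2H(1+\Phi/n).
\]

When there are $k$ critical vertices, avalanches occur at rate $k$. Let $\Sigma$ be the sum of $1/k$ over the crowded avalanches in $I$. Since $k(e^{\ell^2/k}-1)\le(e-1)\ell^2$ for $k\ge\ell^2$, we have $\EE e^{\ell^2\Sigma}\le e^{(e-1)\ell^2}$, and so $\PP(\Sigma>2)\le n^{-5}$. By the Cauchy--Schwarz inequality, outside an event of probability at most $n^{-4}$ there are at most $C\ell\sqrt{H(1+\Phi/n)}$ crowded avalanches. The exceptional event contributes at most one to their expected number, since the number of arrivals is Poisson with mean $n$. The other avalanches occur at rate at most $2C_2\ell^2$.

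The expected number of avalanches in $I$ is thus at most
\[
C\ell\sqrt{\EE H\,(1+\EE\Phi/n)}+C\ell^2.
\]
The long-run averages over $a$ of $\EE H$ and $\EE\Phi$ are at most $2\rho n$ and $n$. Average over $a$, apply the Cauchy--Schwarz inequality once more, and divide by $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main_complete}]
The upper bound is Proposition \ref{complete_upper}. Consider an $M$-safe policy with removal rate $\rho$. By \eqref{outflow} and Lemma \ref{conservation},
\[
1-\rho\le\EE_\mu N\le M\,\PP_\mu(N>0).
\]
Proposition \ref{clique_bound} gives $\rho\ge1-M^2/n$. If $\rho\le1/2$ and $M\le cn/\log^2n$, Proposition \ref{frequency} gives $1/4\le CM\sqrt{\rho/n}\,\log n$, which is the remaining lower bound. If $\rho>1/2$, that bound follows from $M\ge\sqrt n$.
\end{proof}

For linear costs, it is optimal on the complete graph to intervene always or never \cite{JJBL}. For higher powers, a third regime appears in which neither policy is close to optimal.

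\begin{cor}\label{gain}
Fix $p>1$. Suppose that an avalanche costs $N^p$ and a removal costs $\beta\ge0$. Uniformly in $\beta$, and up to a constant times a power of $\log n$, the optimal long-run average cost from the empty configuration is
\[
\min\bigl\{\beta,\ (\beta n)^{(p-1)/(p+1)},\ n^{p-1}\bigr\}.
\]
\end{cor}
\begin{proof}
Rejecting every grain costs $\beta$, and never intervening costs at most $n^{p-1}$. Let $M=(\beta n)^{1/(p+1)}$. These two bounds suffice if $M<\sqrt n$ or $M>n/\log n$. Otherwise, Proposition \ref{complete_upper} gives an $\lfloor M\rfloor$-safe policy of cost at most $M^{p-1}+C\beta n/M^2\le CM^{p-1}$.

For the lower bound, consider a stationary policy with removal rate $\rho$. If $\rho\ge1/2$, its cost is at least $\beta/2$. Otherwise $\EE_\mu N\ge1/2$, and H\"older's inequality and Proposition \ref{frequency} give
\[
\EE_\mu N^p\ge\frac{(\EE_\mu N)^p}{\PP_\mu(N>0)^{p-1}}\ge\frac{c_p\min\{(n/\rho)^{(p-1)/2},\,n^{p-1}\}}{(\log n)^{2(p-1)}}.
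\]
Finally, $\beta\rho+(n/\rho)^{(p-1)/2}\ge(\beta n)^{(p-1)/(p+1)}$ for every $\rho$.
\end{proof}

\section{Discussion}\label{sec_disc}

On the three graph classes studied here, a controller can exclude large avalanches permanently while letting almost all of the sand reach the sink. A small removal rate barely changes the mean avalanche size on these graphs, so this effect is invisible to a linear cost.

Our results do not cover the nearest-neighbor box with single edges. There, \eqref{mean_bound} forces a mean avalanche size of order $L^2$ at any removal rate bounded away from one. Whether avalanches of diameter comparable to $L$ can then be excluded for $d\ge2$ remains open. For spread-out lattices, there is also a gap between the necessary range $L^{1/(d+1)}$ of Remark \ref{range_needed} and the range required in \eqref{regime}.

Three further questions remain. We have not determined the exact limit of $\rho(M)$ in Theorem \ref{main_lattice} without the diameter constraint. We have not optimized the dependence of $M$ on $\eps$ in Theorem \ref{main_torus}. Finally, our policies observe every addition, and it would be interesting to know how much of the guarantee survives under partial observation.

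\end{document}
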